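# Worst-Case Disclosure from Safe Tables on Disjoint Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucketized table is $(c,k)$-safe if no attacker who knows $k$ basic implications can predict anyone's sensitive value with confidence $c$. We ask what remains of this guarantee when several safe tables are published about *different* people. We use the random-worlds model in which the criterion was defined, and allow the sensitive domain to grow linearly with $k$.

For every fixed $c\in(0,1)$, the worst-case disclosure of the union tends to 1 as $k$ grows. The attacker's worst-case odds are $\Theta(k^{1/2})$ for two tables, $\Theta(k^{2/3})$ for three, and $\Theta((k/\log k)^{0.69103\ldots})$ for an unrestricted number. The exponents come from Sylvester's sequence.

We also give a remedy. If each bucket on its own is $(c,2k-1)$-safe, then every disjoint union of such buckets is $(c,k)$-safe. For every $k\ge1$, the number $2k-1$ is the least that works for all $c$.

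## 1 Introduction

Two hospitals with no patient in common each publish an anonymized table. Each has checked that its table meets an agreed privacy criterion, and neither has seen the other's. Do the tables meet the criterion together?

For $k$-anonymity [13] and $\ell$-diversity [10] they do, because these criteria examine one bucket at a time. Martin, Kifer, Machanavajjhala, Gehrke and Halpern [11] introduced $(c,k)$-safety to handle a stronger attacker, whose knowledge may connect people in different buckets. Such knowledge can equally well connect people in different hospitals.

| Publisher | Patients | Published diseases |
|---|---|---|
| Hospital 1 | Tom and 13 others | 6 flu, 6 bronchitis, 1 mumps, 1 measles |
| Hospital 2 | Uma and 9 others | 5 pneumonia, and 5 other diseases once each |

**Figure 1. Two tables, each with one bucket**

Suppose Alice knows two implications. Against either table in Figure 1, her confidence is at most $6/7$, whatever the implications are (see Section 2.3). Now let her see both tables. She knows that Tom looks after his frail mother Uma, so that if Tom has flu then Uma has pneumonia, and if Tom has bronchitis then Uma has pneumonia. Her confidence that Uma has pneumonia becomes
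$$\frac{1/2}{1/2+(1/2)(2/14)}=\frac78 .$$
Both tables are $(0.86,2)$-safe, and their union is not.

The loss in this example is small. Our aim is to find how large it can be, and how publishers can prevent it without coordinating. Section 2 recalls the model. Section 3 determines the worst-case odds up to constant factors for large $k$. It also shows that, for suitable $k$, safe and unsafe unions can form any monotone pattern. Section 4 shows that testing each bucket against $2k-1$ implications removes the problem, and that the factor two is a sharp threshold. Sections 5 and 6 contain related work and conclusions.

To our knowledge, these are the first bounds on the maximum disclosure of a union in terms of that of its parts.

## 2 Framework

The model and the two lemmas of this section are due to Martin et al. [11]. We include short proofs to keep the paper self-contained.

### 2.1 Bucketization

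Each person $p$ has a sensitive value $t_p[S]$ from a finite domain. A *bucketization* $\mathcal B$ splits a set of people into buckets and reveals the multiset of values in each. Under the random-worlds assumption, the values of a bucket are assigned to its people uniformly at random, independently across buckets. All probabilities refer to this distribution.

For a bucket $b$, let $n_b$ be its size, let $F_b(a)$ be the total count of its $a$ most frequent values, and let $f_b=F_b(1)/n_b$. A single bucket is itself a bucketization. Bucketizations are *disjoint* if they share no person, and their *union* then consists of all their buckets.

### 2.2 Background Knowledge

An *atom* is a statement $t_p[S]=s$. A *basic implication* says that a nonempty conjunction of atoms implies a nonempty disjunction of atoms. The attacker knows who is in each bucket, together with $k$ basic implications consistent with the bucketization. Throughout, $K=k+1$.

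For a set $X$ of atoms, let $Q(X)$ be the probability that all of them are false. Put
$$P_{\mathcal B}(j)=\min\{Q(X): |X|\le j\}.$$

### 2.3 Disclosure

**Definition 1 (Disclosure and odds).** The *maximum disclosure* $D_k(\mathcal B)$ is the largest value of $\Pr(A\mid\varphi)$ over atoms $A$ and consistent conjunctions $\varphi$ of $k$ basic implications. We call $\mathcal B$ *$(c,k)$-safe* if $D_k(\mathcal B)<c$. The *disclosure odds* are $R_k=D_k/(1-D_k)\in(0,\infty]$.

Thus safety means $R_k<r$, where $r=c/(1-c)$.

**Lemma 2.** $R_k(\mathcal B)$ is the maximum of $\Pr(A)/Q(X)$ over sets $X$ of at most $K$ atoms and atoms $A\in X$ with $\Pr(A)>0$.

*Proof.* Given $A$ and $\varphi$, let $X$ consist of $A$ and one atom from the antecedent of each implication. Then $\Pr(A\wedge\varphi)\le\Pr(A)$ and $\Pr(\neg A\wedge\varphi)\ge Q(X)$. Conversely, given $A\in X$, both are equalities when $\varphi$ consists of the implications $A'\to A$ for $A'\in X\setminus\{A\}$, padded with $A\to A$. ∎

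We call $(A,X)$ an *attack* with *target* $A$. By Lemma 2, $R_k$ cannot decrease when $k$ grows or buckets are added.

**Lemma 3.** Suppose $X$ concerns $l$ people of one bucket $b$, with $a_0\ge\dots\ge a_{l-1}$ atoms respectively. Then
$$Q(X)\ge\prod_{i=0}^{l-1}\max\Big\{0,\;1-\frac{F_b(a_i)}{n_b-i}\Big\}.$$
Equality holds if the atoms about person $i$ name the $a_i$ most frequent values, with ties broken in a fixed order.

*Proof.* Reveal the values one person at a time. Person $i$ draws from $n_b-i$ remaining entries, of which at most $F_b(a_i)$ are forbidden. In the stated case, earlier people who avoided their own forbidden entries have left all $F_b(a_i)$ of these in place. ∎

Some minimizing set therefore contains a most likely atom, so
$$R_k(b)=f_b/P_b(K).\tag{1}$$
In Figure 1, the splits $(3)$, $(2,1)$, $(1,1,1)$ give $\frac1{14},\frac1{13},\frac2{13}$ for Hospital 1 and $\frac3{10},\frac8{45},\frac1{12}$ for Hospital 2. Hence both tables have $R_2=6$.

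## 3 Publishing Safe Tables Together

### 3.1 Repeating and truncating an attack

An attacker facing several tables divides her atoms among them. Each part can be repeated on fresh people of its own table, and a part that does not fit into the remaining budget can be truncated. The safety of that table thus limits how effective the part can be.

**Lemma 4.** Let $P=P_{\mathcal B}$, and let $f$ be the largest probability of an atom of $\mathcal B$.

(a) $P(1)=1-f$, and $P(j)\ge1-jf$.

(b) $P(i+j)\le P(i)P(j)$.

(c) $P(j-d)\le P(j)+d/j$ for $1\le d\le j$.

(d) If $R_k(\mathcal B)\le r<\infty$, then $P(K)\ge1/(1+Kr)$.

*Proof.* Part (a) follows from the definition and the union bound.

For (b), if some bucket has at most $i+j$ people, we can name every possible value of one of them, so $P(i+j)=0$. Otherwise take sets attaining $P(i)$ and $P(j)$. In each bucket, merge their two lists of atom counts into one decreasing list, and realize it on distinct people as in the equality case of Lemma 3. Merging can only increase the position of a count, so no factor in Lemma 3 increases. Now multiply over buckets.

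For (c), write a set attaining $P(j)$ as a list of length $j$, repeating atoms if necessary. Delete $d$ positions uniformly at random. In any world where some listed atom is true, all true atoms are deleted with probability at most $d/j$. The expected value of $Q$ after deletion is therefore at most $P(j)+d/j$.

For (d), let $X$ attain $P(K)$. By Lemma 2,
$$1\le Q(X)+\sum_{A\in X}\Pr(A)\le(1+Kr)\,Q(X).\qquad∎$$

### 3.2 Two-level buckets

One family of buckets supplies all our lower bounds.

**Definition 5 (Two-level buckets).** Let $1\le j\le M$ be integers and let $\delta\in(0,1)$ be rational. The bucket $b_M(j,\delta)$ has $j$ *common* values, each of relative frequency $(1-\delta)/j$, and $2M$ *rare* values, each of relative frequency $\delta/(2M)$. Its size is any integer at least $4M^2/\delta$ that makes all counts integral. We call $(j,\delta)$ its *type*.

A domain of $3M$ values suffices for any collection of these buckets. Every atom of $b_M(j,\delta)$ has probability at most $1/j$. A *block* is the set of $j$ atoms naming the common values for one person; it has $Q=\delta$. The next lemma says that using blocks is nearly optimal.

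**Lemma 6.** Let $\mathcal B$ consist of two-level buckets with the same $M$. There are types $(j_1,\delta_1),\dots,(j_{q+1},\delta_{q+1})$ occurring in $\mathcal B$, possibly repeated, such that $J=j_1+\dots+j_q$ satisfies $J\le M<J+j_{q+1}$ and
$$P_{\mathcal B}(M)\ge\frac14\,\delta_1\cdots\delta_q\,\frac{J+j_{q+1}-M}{j_{q+1}} .$$
In particular, for $b=b_M(j,\delta)$, $q=\lfloor M/j\rfloor$ and $d=(q+1)j-M$,
$$R_{M-1}(b)\le\frac{4jf_b}{d\,\delta^q}\le\frac4{d\,\delta^q}.\tag{2}$$

*Proof.* Let $X$ attain $P_{\mathcal B}(M)$, and discard its atoms of probability zero. Suppose person $p$ lies in a bucket of type $(j_p,\delta_p)$ and has $a_p$ common and $a'_p$ rare atoms in $X$. Put $w_p=1-a_p(1-\delta_p)/j_p\ge\delta_p$. The probability that all atoms about $p$ are false is
$$y_p=w_p-\frac{a'_p\delta_p}{2M}\ge w_p\Big(1-\frac{a'_p}{2M}\Big)\ge\frac{\delta_p}2 .$$
Given the values of at most $M$ other people, this probability is still at least $y_p-\delta_p/(4M)\ge y_p(1-1/(2M))$, by the size of the bucket. At most $M$ people are involved and $\sum a'_p\le M$, so $Q(X)\ge\frac14\prod_p w_p$.

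The function $\sum_p\ln w_p$ is concave on the polytope $\{0\le a_p\le j_p,\ \sum a_p\le M\}$, so it is minimized at a vertex. At a vertex, every $a_p$ equals $0$ or $j_p$, with at most one exception. These coordinates give factors $1$ and $\delta_p$. Let $J$ be their sum.

An exceptional coordinate equals $M-J$ and gives a factor of at least $(J+j_p-M)/j_p$, as required. If there is none, append copies of any type until the total first exceeds $M$; this only weakens the bound. Finally, (2) follows from (1). ∎

We choose block sizes just above $M/(q+1)$. An attacker confined to one bucket then wastes nearly a full block's worth of her budget, whereas blocks from different buckets can fit together well.

**Lemma 7.** Fix $\alpha\ge1$ and positive integers $q_1,\dots,q_m$ with $\sum1/(q_i+1)<1/\alpha$. There is $\theta>0$ with the following property. If $M=\lceil\alpha K\rceil\ge1/\theta$ and $Mr\ge16/\theta$, then there are disjoint buckets $b_1,\dots,b_m$ with $R_{M-1}(b_i)<r$ and
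$$R_k(\{b_1,\dots,b_m\})\ge\frac1{2M}\Big(\frac{\theta Mr}8\Big)^{\sum1/q_i}.$$

*Proof.* Choose $\theta$ so that $\sum_i(\frac1{q_i+1}+3\theta)\le\frac1\alpha$ and $\frac1{q_i+1}+2\theta\le\frac1{q_i}$ for all $i$. Put $j_i=\lceil M(\frac1{q_i+1}+\theta)\rceil$. Then
$$\lfloor M/j_i\rfloor=q_i,\qquad (q_i+1)j_i-M\ge\theta M,\qquad \sum j_i\le M/\alpha-\theta M\le K.$$
Choose rational $\delta_i$ with $4/(\theta Mr)<\delta_i^{q_i}\le8/(\theta Mr)$, and let $b_i=b_M(j_i,\delta_i)$. By (2), $R_{M-1}(b_i)<r$.

Attack with one block from each bucket, so that $Q=\prod\delta_i$. A target in the first block has probability $(1-\delta_1)/j_1\ge(1-\delta_1^{q_1})/(q_1j_1)\ge1/(2M)$. ∎

### 3.3 The maximum disclosure of a union

Let $\tau_1=1$ and $\tau_{i+1}=\tau_i(\tau_i+1)$. This gives $1,2,6,42,1806,\dots$, each term being one less than a term of Sylvester's sequence. Put
$$h_m=\sum_{i\le m}\frac1{\tau_i},\qquad h=\lim_{m\to\infty} h_m=1.69103\ldots$$
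Telescoping, and the inequality $\tau_{i+1}\ge2\tau_i$, give
$$\sum_{i\le n}\frac1{\tau_i+1}=1-\frac1{\tau_{n+1}},\qquad h-h_n\le\frac2{\tau_{n+1}}.\tag{3}$$

Let $\Lambda_m(r,k)$ be the supremum of $R_k$ over unions of at most $m$ disjoint bucketizations, each with $R_k<r$, over any finite domain. Define $\Lambda_\infty$ in the same way with no limit on their number.

**Theorem 8 (Worst-case odds).** Let $N=Kr$.

(a) For fixed $m$, if $K$ and $N$ are sufficiently large, then
$$\Lambda_m(r,k)=\Theta\big(rN^{h_m-1}\big).$$
All constants depend only on $m$.

(b) If $N$ is sufficiently large and $K\ge(\ln N)^2$, then
$$\Lambda_\infty(r,k)=\Theta\big(r(N/\ln N)^{h-1}\big).$$
All constants are absolute.

Figure 2 lists two consequences as $k\to\infty$. Its last column shows that a stricter threshold compensates for the union only if it shrinks polynomially in $k$.

| Tables | Worst odds of the union, $c$ fixed | Largest order of $c$ keeping the odds bounded |
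|---|---|---|
| 2 | $\Theta(k^{1/2})$ | $k^{-1/3}$ |
| 3 | $\Theta(k^{2/3})$ | $k^{-2/5}$ |
| 4 | $\Theta(k^{29/42})$ | $k^{-29/71}$ |
| any number | $\Theta((k/\ln k)^{h-1})$ | $(\ln k/k)^{1-1/h}$ |

**Figure 2. The cost of publishing together**

The upper bounds use the classical weighting argument of bin packing [1, 9]. We need a version that keeps track of the excess sizes $\varepsilon_i$.

**Lemma 9.** Let $u_1\ge\dots\ge u_l>0$ have sum at most 1. Put $q_i=\lfloor1/u_i\rfloor$ and $\varepsilon_i=u_i-1/(q_i+1)>0$. Let $n\in\{0,\dots,l\}$ be largest such that $q_i=\tau_i$ for all $i\le n$. Then $q_i>\tau_{n+1}$ for all $i>n$, and
$$\sum_{i>n}\frac1{q_i}<\frac1{\tau_{n+1}}+\frac1{\tau_{n+2}}-\sum_{i\le n}\varepsilon_i .$$
In particular, $\sum_i1/q_i<h_{n+2}$.

*Proof.* Write $\tau=\tau_{n+1}$ and $\varepsilon=\sum_{i\le n}\varepsilon_i$. By (3), $\sum_{i>n}u_i\le1/\tau-\varepsilon$. This settles the case $n=l$.

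Otherwise it gives $q_{n+1}\ge\tau$, so the maximality of $n$ gives $q_i\ge\tau+1$ for all $i>n$. Since $1/q_i<u_i(1+1/q_i)$,
$$\sum_{i>n}\frac1{q_i}<\Big(\frac1\tau-\varepsilon\Big)\Big(1+\frac1{\tau+1}\Big)\le\frac1\tau+\frac1{\tau_{n+2}}-\varepsilon.\qquad∎$$

We prove Theorem 8 in four steps.

#### 3.3.1 Bounding the contribution of one table

Let $L=\ln(1+N)$; we may assume $L\ge1$. Take an optimal attack $(A,X)$ on the union, with odds $R$. Split $X$ by table into nonempty parts $X_1,\dots,X_l$ of sizes $j_1\ge\dots\ge j_l$, with $A\in X_t$. Write $P_i$ for the function $P$ of the table containing $X_i$. By Lemma 4(d), $P_i(K)\ge e^{-L}$.

Apply the notation of Lemma 9 to $u_i=j_i/K$, and put $g_i=-\ln P_i(j_i)$ and $x=K\Pr(A)$. By independence,
$$KR\le x\,e^{\sum g_i}.\tag{4}$$
We claim that
$$g_i\le L/q_i,\qquad x\le L,\tag{5}$$
$$q_tg_t+x(1-q_tu_t)\le L,\tag{6}$$
$$g_i\le\max\Big\{\frac{L+\ln2}{q_i+1},\ \frac{L+\ln\big(2(q_i+1)^2\varepsilon_i\big)}{q_i}\Big\}.\tag{7}$$

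By Lemma 4(a), $P_t(1)\le e^{-x/K}$. By Lemma 4(b), $P_t(K)\le P_t(1)^K$ and $P_i(K)\le P_i(j_i)^{q_i}P_i(1)^{K-q_ij_i}$. These give (5) and (6).

For (7), drop the index $i$ and put $d=(q+1)j-K$. Then $1\le d\le j$ and $K=qj+(j-d)$. Also $d/j=(q+1)\varepsilon/u\le(q+1)^2\varepsilon$. Lemma 4(b,c) gives
$$e^{-L}\le e^{-(q+1)g}+e^{-qg}(q+1)^2\varepsilon .$$
One of the two terms is at least $e^{-L}/2$, which proves (7).

#### 3.3.2 A fixed number of tables

The lower bound in (a) is Lemma 7 with $\alpha=1$ and $q_i=\tau_i$. For the upper bound we have $l\le m$, and it suffices to show that $KR=O(e^{h_mL})$.

*Case $n<m$.* Let $w=\sum1/q_i$. Then $w<h_m$. For $n\le m-2$ this is the last assertion of Lemma 9. For $n=m-1$ there is at most one further part, and it has $q_m>\tau_m$.

There is $\gamma=\gamma(m)>0$ such that no sum of at most $m$ unit fractions lies in $(h_m-\gamma,h_m)$. Otherwise there would be an infinite strictly increasing sequence of such sums. It would have a subsequence with a constant number of terms and with each denominator nondecreasing, which is impossible. So (4) and (5) give
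$$KR\le Le^{(h_m-\gamma)L}\le e^{h_mL}/\gamma .$$

*Case $n=m$.* Now $l=m$ and $q_i=\tau_i$ for all $i$. If $t=1$, then $\Pr(A)/Q(X_1)<r$ by the safety of the first table. By (5), $KR\le Ne^{(h_m-1)L}\le e^{h_mL}$.

If $t\ge2$, then (3) gives $u_t\le1-\sum_{i<t}u_i\le1/\tau_t-\varepsilon_1$. By (6), $g_t\le L/\tau_t-x\varepsilon_1$. Using (7) for the first table and (5) for the remaining ones,
$$KR\le xe^{-x\varepsilon_1}\max\{\sqrt2\,e^{L/2},\,8\varepsilon_1e^L\}\,e^{(h_m-1)L}\le3e^{h_mL}.$$
The last step uses $x\le L\le e^{L/2}$ and $x\varepsilon_1e^{-x\varepsilon_1}\le1/e$. This proves (a).

#### 3.3.3 Any number of tables: the upper bound

For $i\le n$, we claim that
$$g_i-L\varepsilon_i\le\frac{L-\ln L+\ln\big(2(\tau_i+1)^2\big)}{\tau_i}.\tag{8}$$
Both cases of (7) use $\ln z\le z$. In the first case,
$$\tau_ig_i\le L-\frac L{\tau_i+1}+\ln2\le L-\ln\frac L{\tau_i+1}+\ln2 .$$
In the second, substitute $\ln\varepsilon_i\le L\varepsilon_i-\ln L$ and use $\tau_i\ge1$.

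The series $C=\sum_i\ln(2(\tau_i+1)^2)/\tau_i$ converges. Sum (8) over $i\le n$, and use (5) and Lemma 9 for $i>n$. The terms $L\varepsilon_i$ cancel, leaving
$$\sum g_i\le h_{n+2}L-h_n\ln L+C .$$
Put $z=L^{1/4}/\tau_{n+1}$. Since $\tau_{n+3}\le8\tau_{n+1}^4$, we have $(h-h_{n+2})L\ge z^4/8$. Since $\ln L\le4L^{1/4}$, (3) gives $(h-h_n)\ln L\le8z$. As $8z-z^4/8\le16$ for all $z\ge0$,
$$\sum g_i\le h(L-\ln L)+C+16 .$$
By (4) and (5), $KR=O(e^{hL}/L^{h-1})$. This is the upper bound in (b).

#### 3.3.4 Any number of tables: the lower bound

Let $\nu=\ln N$ be large, with $K\ge\nu^2$. Let $m$ be the largest index with $\tau_{m+1}\le\nu/5$. Put
$$j_i=\Big\lceil\frac K{\tau_i+1}+\frac K{\tau_i\nu}\Big\rceil\quad(1\le i\le m),\qquad j_0=K-\sum_{i=1}^mj_i .$$
Rounding adds at most $1\le K/(\tau_i\nu)$ to $j_i$. So (3) and $2h<4$ give
$$j_0\ge K\Big(\frac1{\tau_{m+1}}-\frac4\nu\Big)\ge\frac K\nu\ge1 .$$
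For $i\ge1$ we have $K/(\tau_i+1)<j_i\le K-(j_1+\dots+j_{i-1})\le K/\tau_i$. Hence $\lfloor K/j_i\rfloor=\tau_i$. Moreover $(\tau_i+1)j_i-K\ge K/\nu$.

Choose rational $\delta_i$ with $4\nu/N<\delta_i^{\tau_i}\le8\nu/N$, and let $b_i=b_K(j_i,\delta_i)$. By (2), $R_k(b_i)<r$.

One more bucket holds the target. Choose a rational $y$ between $\nu-\ln\nu-4$ and $\nu-\ln\nu-3$, and let $b_0=b_K(1,1-y/K)$. Then $f_{b_0}=y/K$, and $(1-y/K)^K\ge e^{-y-y^2/K}\ge e^{-y-1}$. By (2),
$$R_k(b_0)\le4(\nu/K)e^{y+1}\le4r/e^2<r .$$

Publish each bucket as a separate table. Attack with one block from each of $b_1,\dots,b_m$, together with the common atoms of $j_0$ different people of $b_0$. By Lemma 3, these last atoms are all false with probability at most
$$e^{-yj_0/K}\le e^{4-y/\tau_{m+1}}\le e^8(N/\nu)^{-1/\tau_{m+1}} .$$
Take one of them as the target. It has probability at least $\nu/(2K)$, so the odds are $\Omega\big((\nu/K)(N/\nu)^{h_{m+1}}\big)$.

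Finally, $h-h_{m+1}\le2/\tau_{m+2}<10/\nu$. Replacing $h_{m+1}$ by $h$ therefore changes the bound by a factor of at most $e^{10}$. This completes the proof of Theorem 8. ∎

### 3.4 Which unions are safe?

One might hope to certify a collection of tables by auditing all pairs, or all proper subcollections. This fails. Removing a table preserves safety, and no other rule holds for all $k$.

**Theorem 10 (Arbitrary patterns).** Let $m\ge2$ and $0<c<1/2$. Let $\Delta$ be a family of nonempty subsets of $\{1,\dots,m\}$ that contains all singletons and is closed under taking nonempty subsets. For infinitely many $k$, there are disjoint $\mathcal B_1,\dots,\mathcal B_m$ such that $D_k(\bigcup_{i\in I}\mathcal B_i)$ is below $c$ for every $I\in\Delta$ and above $1-c$ for every other nonempty $I$.

*Proof.* Let $\mathcal G$ consist of the nonempty subsets outside $\Delta$, together with the pairs $\{0,i\}$ for $1\le i\le m$. The pairs serve only to make every table nonempty.

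We choose rationals $u_{G,i}>1/(2m)$, for $i\in G\in\mathcal G$, with two properties:

1. $\sum_{i\in G}u_{G,i}=1$ for each $G$.
2. No other nonnegative integer combination of the $u_{G,i}$ equals 1.

This is possible. The lower bounds define a nonempty open subset of the affine space given by property 1. Only the finitely many combinations with coefficient sum below $2m$ can equal 1 there. A combination equals 1 on the whole space only if its coefficients are constant on each $G$ and these constants sum to 1, that is, only if it is one of the sums in property 1. So we need only pick a rational point avoiding finitely many proper affine subspaces.

Let $W$ be a common denominator, and let $K=Z^{W^2}$ for a large multiple $Z$ of $W$. For each $G\ni i$, give $\mathcal B_i$ the bucket $b_K(uK,\,K^{-(1+1/W)u})$, where $u=u_{G,i}$. The first parameter is an integer and the second is rational.

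If $I\notin\Delta$, take one block from each bucket indexed by $(I,i)$ with $i\in I$. These $K$ atoms have $Q=K^{-1-1/W}$, and each has probability at least $1/(2K)$. The odds are at least $K^{1/W}/2$.

If $I\in\Delta$, then $I$ contains no member of $\mathcal G$. Apply Lemma 6 to the union. Property 2 excludes $J=K$, so $J\le K(1-1/W)$. Also $J+j_{q+1}-K\ge K/W$. Hence $P(K)\ge K^{-1+1/W^2}/(4W)$. Every atom has probability at most $W/K$, so the odds are at most $4W^2K^{-1/W^2}$.

Both conclusions follow for all large $Z$. ∎

## 4 Enforcing Privacy One Bucket at a Time

### 4.1 A local test

Publishers can also compensate by assuming a stronger attacker. This requires no change in $c$ and no information about the other tables.

**Theorem 11 (Local test).** Let $k\ge1$.

(a) Every bucketization satisfies
$$R_k(\mathcal B)\le\max_{b\in\mathcal B}R_{2k-1}(b).$$
In particular, every disjoint union of $(c,2k-1)$-safe bucketizations is $(c,k)$-safe.

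(b) For some $c<1$, there are two disjoint $(c,2k-2)$-safe buckets whose union is not $(c,k)$-safe.

*Proof.* (a) Assume the right side is finite, and let $(A,X)$ be an attack. If $X$ lies in one bucket, the claim follows from $k\le2k-1$. Otherwise each bucket $b$ that it meets receives $j_b\le k$ atoms.

Among these buckets, choose $b$ to minimize $\lambda=P_b(j_b)^{1/j_b}$, and write $j=j_b$. Then $0<\lambda<1$ and $Q(X)\ge\lambda^{k+1}$. Lemma 4(a,b), applied to the bucket of $A$, gives $\lambda\le1-\Pr(A)$. Therefore
$$\frac{\Pr(A)}{Q(X)}\le\frac{1-\lambda}{\lambda^{k+1}}.\tag{9}$$

We now attack $b$ alone. Its best target may be less likely than $A$, but Lemma 4(a) and the AM–GM inequality limit the loss:
$$f_b\ge\frac{1-\lambda^j}j=(1-\lambda)\,\frac{1+\lambda+\dots+\lambda^{j-1}}j\ge(1-\lambda)\lambda^{(j-1)/2}.$$
Let $q=\lfloor2k/j\rfloor\ge2$. By Lemma 4(b), $P_b(2k)\le\lambda^{qj}$. So (1) gives
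$$R_{2k-1}(b)\ge\frac{1-\lambda}{\lambda^{qj-(j-1)/2}} .$$
This is at least the right side of (9), because
$$2qj-(j-1)=(2q-1)j+1\ge(q+1)j+1\ge2k+2 .$$

(b) Let $M=2k-1$ and let $\eta>0$ be a small rational. By (2), both $b_M(k,\eta^M)$ and $b_M(1,\eta)$ have $R_{2k-2}\le4\eta^{-M}$. Take one block from each, with the target in the second. This attack uses $k+1$ atoms and has odds $(1-\eta)\eta^{-M-1}$, which is larger when $\eta<1/5$. Choose $r=c/(1-c)$ strictly between the two quantities. ∎

So $(c,1)$-safety is always preserved by disjoint unions, while for every $k\ge2$ there is a threshold $c$ at which $(c,k)$-safety is not.

Theorem 11 also helps a single publisher. Any partitioning algorithm that accepts or rejects buckets individually can enforce $(c,k)$-safety by testing each bucket for $(c,2k-1)$-safety, using (1) and Lemma 3. Tested buckets about new people can be appended later without revisiting earlier ones.

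### 4.2 The factor two is a sharp threshold

The example in Theorem 11(b) has $c$ close to 1. For large $k$, the factor two is needed at every fixed threshold. For $\alpha\ge1$, define
$$H(\alpha)=\sup\Big\{\sum\frac1{q_i}\ :\ \sum\frac1{q_i+1}<\frac1\alpha\Big\},$$
where the supremum is over finite lists of positive integers.

**Theorem 12 (Threshold).** Fix $\alpha\ge1$ and $c\in(0,1)$, and let $M=\lceil\alpha K\rceil$. As $k\to\infty$, the supremum of $R_k$ over disjoint unions of $(c,M-1)$-safe bucketizations is $k^{H(\alpha)-1+o(1)}$. The corresponding disclosure tends to 1 if $\alpha<2$, and to 0 if $\alpha\ge2$.

*Proof.* Lemma 9, with each $u_i$ slightly above $1/(q_i+1)$, shows that $H(\alpha)\le H(1)\le h$. The lower bound on the odds is Lemma 7, applied to lists approaching the supremum.

For the upper bound, split an attack by table into parts of sizes $j_i\ge1$, and put $q_i=\lfloor M/j_i\rfloor$. Then $\sum1/(q_i+1)<K/M\le1/\alpha$. As in (5), Lemma 4 gives $P_i(j_i)\ge(1+Mr)^{-1/q_i}$ and $\Pr(A)\le\ln(1+Mr)/M$. The odds are thus at most $(1+Mr)^{H(\alpha)}\ln(1+Mr)/M$.

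If $\alpha<2$, the list $(1,q)$ is admissible for large $q$, so $H(\alpha)>1$. If $\alpha\ge2$, adding the entry 1 to an admissible list gives a list admissible for $\alpha=1$. Hence $H(\alpha)\le h-1<1$. ∎

## 5 Related Work

The closest work is that of Martin et al. [11]. They point out that implications can cross buckets, and their dynamic program computes the maximum disclosure of any given union. Their monotonicity theorem concerns merging buckets within a fixed population. They do not bound the effect of adding buckets about other people.

Chen, LeFevre and Ramakrishnan [2] measure background knowledge along several dimensions. Their criterion also couples buckets, and their anonymization algorithm handles this by maintaining global statistics. The non-local nature of such criteria is therefore known. Our contribution is its worst-case size for $(c,k)$-safety, and an optimal choice of attacker strength for a test that needs no shared statistics.

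Preservation of a guarantee on disjoint data is called parallel composition. It holds for differential privacy [12] and for $k$-anonymity; see the review by Domingo-Ferrer and Sánchez [3]. Kifer and Machanavajjhala [7] show how correlations between records weaken inferential guarantees, and He, Machanavajjhala and Ding [5] give conditions for parallel composition under known constraints. The composition attacks of Ganta, Kasiviswanathan and Smith [4] exploit people who appear in several releases, whereas our tables share nobody.

The constant $h$ is familiar from the bin-packing analyses of Baker and Coffman [1] and Lee and Lee [9]. Kohli and Krishnamurti [8] obtain $1/h$ as the worst-case ratio of a knapsack heuristic that starts by filling the knapsack with the best single item type. That comparison of one type with a mixture of types also underlies our exponent, and Lemma 9 is a small refinement of the standard argument. The link to disclosure, and the truncation estimates that yield the exact orders in Theorem 8, are ours.

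## 6 Conclusions

A $(c,k)$-safe table can lose its guarantee because of data published about entirely different people. For fixed $c$ and large $k$, we determined the resulting odds up to constant factors, both for each fixed number of tables and for an unrestricted number. Testing each bucket against $2k-1$ implications prevents the loss, and no smaller number does so for all thresholds.

These are worst-case results, and we have not measured the loss on real data. Our examples use large buckets and $O(k)$ sensitive values; at least $k+2$ values are needed for any table to be safe. The guarantees also inherit the random-worlds assumption, whose limits are discussed by Kifer [6]. It remains open whether a constant-factor increase in $k$ suffices for other priors, or for other sanitization methods such as data swapping.
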